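\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\ut}{\underline{\theta}}
\newcommand{\E}{\mathbb{E}_{\ut}}
\newcommand{\Pt}{\mathbb{P}_{\ut}}
\newcommand{\Xb}{\overline{X}}

\title{\bf A Short Proof of an Inadmissibility Theorem\\ for the Selected Guarantee Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two exponential populations have unknown location parameters and share an unknown scale parameter. The population with the larger sample minimum is selected, and its location parameter is estimated under scaled squared error loss. Masihuddin and Misra gave a sufficient condition for an affine and permutation equivariant estimator to be inadmissible, together with an explicit dominating estimator. We give a short, self-contained proof of their theorem. Conditioning on the grand mean makes the exponential factor of the density constant, and the theorem then reduces to the inequality $(a-b)(a^{2n}-b^{2n})\geq 0$ for $a,b>0$, where $n$ is the common sample size. The same polynomial integral proves their companion theorem for the selected worst population and extends both theorems to $k$ populations.
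\end{abstract}

\noindent{\it AMS 2010 SUBJECT CLASSIFICATIONS:} 62F07, 62F10, 62C15

\smallskip
\noindent{\it Keywords:} Estimation after selection; exponential distribution; equivariance; inadmissibility.

\section{Introduction}

An experimenter who picks the apparently best of several populations usually also wants to know how good the chosen one is. The same data serve both purposes, so the quantity to be estimated is itself random. Early studies of such problems include \citet{dahiya} for normal populations and \citet{sackrowitz} for exponential populations.

In life testing, a standard model for the lifetimes in the population $\Pi_i$ is the density
\begin{equation}\label{model}
f(x\mid\mu_i,\sigma)=\frac1\sigma\, e^{-(x-\mu_i)/\sigma},\qquad x>\mu_i,
\end{equation}
in which $\mu_i$ is called the guarantee time. For known scale parameters, estimation of the selected guarantee time was studied by \citet{misrasingh}, \citet{arshadmisra} and \citet{arshadabd}. For a common unknown scale, \citet{vellaisamy} obtained inadmissibility results through differential inequalities. \citet{mm} then found, for two populations, improvements that are equivariant and have a closed form. Their main inadmissibility result (their Theorem 4.2) is the subject of this article.

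The only earlier proof known to us is the original one. It derives a bivariate conditional density given an invariant statistic $W$, and writes the minimizer of the conditional risk as a ratio involving integrals of incomplete gamma functions. A seven-part lemma then finds limits and bounds for this ratio as the distance between the two locations varies. The theorem for the worst population (their Theorem 5.3) uses a second conditional density and a second seven-part lemma.

We condition on the grand mean as well as on $W$. One continuous variable remains, and for each ordering of the sample minima its density is a monomial on an interval. The minimizer of the conditional risk is never computed, and the parameter stays fixed throughout. The only integral to be evaluated is that of a polynomial with two terms.

The two-population theorems and their estimators are due to \citet{mm}. Like them, we finish with the conditional comparison of risks of \citet{bz}. That method goes back to \citet{stein}; see \citet{zidek} for the exponential scale parameter. Our conditioning exploits the classical fact that independent, identically distributed exponential variables are uniform on a simplex given their sum \citep[see][]{pyke}. What we add is its use in the selection problem, where it lets the contributions of correct and incorrect selection be added in closed form.

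Section 2 sets up the problem and Section 3 proves the main theorem. Sections 4 and 5 are by-products: they treat the worst population and the case of $k$ populations, which was left open in \citet[Section 7]{mm}. Section 6 concludes.

\section{Preliminaries and Formulation}

Let $X_{i1},\ldots,X_{in}$ $(i=1,2;\ n\geq2)$ be independent random samples from \eqref{model}, where $\ut=(\mu_1,\mu_2,\sigma)\in\Theta=\mathbb{R}^2\times(0,\infty)$ is unknown. We use the following notation:
\begin{itemize}
\item $N=2n$, $X_i=\min_j X_{ij}$ and $S=\sum_{i,j}(X_{ij}-X_i)$;
\item $Z_1=\min\{X_1,X_2\}$, $Z_2=\max\{X_1,X_2\}$ and $W=(Z_2-Z_1)/S$;
\item $\Xb=(nX_1+nX_2+S)/N$, the mean of all $N$ observations, and $D=\Xb-Z_1$;
\item $\mu_M$ and $\mu_S$: the location parameters of the populations that yield $Z_2$ and $Z_1$, respectively.
\end{itemize}
Ties and other null events are ignored. The variables $n(X_1-\mu_1)/\sigma$, $n(X_2-\mu_2)/\sigma$ and $S/\sigma$ are independent. The first two are standard exponential and the third is gamma with shape $N-2$ and scale $1$ \citep{epstein}. Thus $(X_1,X_2,S)$ has density
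\begin{equation}\label{joint}
C_{\ut}\,s^{N-3}e^{-(nx_1+nx_2+s)/\sigma},\qquad x_1>\mu_1,\ x_2>\mu_2,\ s>0,
\end{equation}
for a constant $C_{\ut}>0$.

The risk of an estimator $\delta$ of $\mu_M$ is $R(\ut,\delta)=\sigma^{-2}\,\E(\delta-\mu_M)^2\in[0,\infty]$. The affine and permutation equivariant estimators based on $(X_1,X_2,S)$ are
\[
\delta_\Psi=Z_1-S\Psi(W),\qquad \Psi:[0,\infty)\to\mathbb{R}\ \text{measurable}.
\]
The definitions give
\begin{equation}\label{coords}
D=\frac{1+nW}{N}\,S,\qquad Z_1=\Xb-D,\qquad Z_2=\Xb+\frac{nW-1}{nW+1}\,D.
\end{equation}
In particular, $W\geq 1/n$ if and only if $Z_2\geq\Xb$. Estimators will be truncated at
\begin{equation}\label{pooled}
\delta_P=Z_1-\frac{1+nW}{4n^2}\,S=\Xb-\frac{N+1}{N}\,D.
\end{equation}

\section{A sufficient condition for inadmissibility}

We begin with a change of variables. Note that $\mu_S$ and $\mu_M$ are constant on each of the two orderings $\{X_1<X_2\}$ and $\{X_2<X_1\}$.

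\begin{lemma}\label{L1}
The distribution of $(\Xb,W,D)$, restricted to either ordering, has density $q(m,w)\,t^{N-2}$ on the set of $(m,w,t)\in\mathbb{R}\times(0,\infty)^2$ satisfying
\begin{equation}\label{support}
t<m-\mu_S\qquad\text{and}\qquad m+\frac{nw-1}{nw+1}\,t>\mu_M,
\end{equation}
and density zero elsewhere. The function $q>0$ depends on $\ut$, but is the same for both orderings.
\end{lemma}

\begin{proof}
On either ordering, $(x_1,x_2)$ is a fixed permutation of $(z_1,z_2)$. In \eqref{joint}, substitute successively $z_2=z_1+sw$, $s=Nt/(1+nw)$ and $z_1=m-t$. The Jacobians are $s$, $N/(1+nw)$ and $1$. This gives the stated density with $q(m,w)=C_{\ut}\{N/(1+nw)\}^{N-1}e^{-Nm/\sigma}$. By \eqref{coords}, the conditions $z_1>\mu_S$ and $z_2>\mu_M$ become \eqref{support}.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{L2}
For every $\ut\in\Theta$, we have $\E\big[D(\mu_M-\delta_P)\mid\Xb,W\big]\geq0$ on $\{W\geq1/n\}$.
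\end{lemma}

\begin{proof}
By symmetry, assume that $\mu_1\leq\mu_2$. Fix $\Xb=m$ and $W=w\geq1/n$.

If $m\leq\mu_2$, then $Z_1<m\leq\mu_2<X_2$. Hence $\Pi_2$ is selected, and $\mu_M=\mu_2\geq m>\delta_P$.

If $m>\mu_2$, put $a=m-\mu_1$ and $b=m-\mu_2$, so that $a\geq b>0$. The second condition in \eqref{support} holds automatically, because $nw\geq1$. On $\{X_1<X_2\}$, therefore, $D$ ranges over $(0,a)$ and $\mu_M-\delta_P=\frac{N+1}{N}D-b$. On $\{X_2<X_1\}$ the roles of $a$ and $b$ are exchanged. By Lemma \ref{L1}, the conditional expectation is a positive multiple of
\[
\int_0^a\Big(\frac{N+1}{N}t-b\Big)t^{N-1}\,dt+\int_0^b\Big(\frac{N+1}{N}t-a\Big)t^{N-1}\,dt
=\frac{(a-b)(a^N-b^N)}{N}\geq0.\qedhere
\]
\end{proof}

We can now prove Theorem 4.2 of \citet{mm}. We include in the statement a lower bound on the reduction in risk.

\begin{theorem}\label{main}
For an estimator $\delta_\Psi=Z_1-S\Psi(W)$ of $\mu_M$, define
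\[
A=\{\Psi(W)<-W\},\qquad B=\Big\{W\geq\frac1n,\ \Psi(W)>\frac{1+nW}{4n^2}\Big\},
\]
and
\[
\delta_\Psi^I=\begin{cases}
Z_1+WS\ \ (=Z_2), & \text{on } A,\\[2pt]
Z_1-\frac{1+nW}{4n^2}S\ \ (=\delta_P), & \text{on } B,\\[2pt]
\delta_\Psi, & \text{otherwise}.
\end{cases}
\]
Then
\begin{equation}\label{gain}
R(\ut,\delta_\Psi)\ \geq\ R(\ut,\delta_\Psi^I)+\sigma^{-2}\,\E\big(\delta_\Psi^I-\delta_\Psi\big)^2,\qquad\forall\ \ut\in\Theta.
\end{equation}
If $\Pt(A\cup B)>0$ for some $\ut$, then $\delta_\Psi$ is inadmissible, and $R(\ut,\delta_\Psi^I)<R(\ut,\delta_\Psi)$ at every $\ut$ at which the two risks are not both infinite.
\end{theorem}

\begin{proof}
Since $S/D$ is a function of $W$, we can write $\delta_\Psi^I-\delta_\Psi=h(W)D$. Here $h(W)$ is negative on $A$, positive on $B$ and zero otherwise. Expanding the square,
\begin{equation}\label{square}
(\mu_M-\delta_\Psi)^2=(\mu_M-\delta_\Psi^I)^2+(\delta_\Psi^I-\delta_\Psi)^2+2h(W)\,D\,(\mu_M-\delta_\Psi^I).
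\end{equation}
Each term has a finite conditional mean given $W$, because $Z_1$, $S$ and $\mu_M$ are square integrable. On $A$ the last term is nonnegative, as $\mu_M<Z_2$. On $B$ its conditional mean given $W$ is nonnegative, by Lemma \ref{L2}. Taking conditional means in \eqref{square}, dropping the last term and integrating over $W$ yields \eqref{gain}.

By Lemma \ref{L1}, $W$ has a positive density on $(0,\infty)$ under every $\ut$. So if $\Pt(A\cup B)>0$ for one $\ut$, the last term of \eqref{gain} is positive for all $\ut$. This gives the strict inequality. Hence $\delta_\Psi^I$ dominates $\delta_\Psi$ unless both risks are identically infinite, and in that case $Z_2$, which has finite risk, dominates $\delta_\Psi$.
\end{proof}

\begin{remark}
The proviso about infinite risks is tacit in the original statement. It is needed because $\Psi$ is arbitrary and large values of $\Psi$ on $(0,1/n)$ are not truncated.
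\end{remark}

\section{Results for the selected worst population}

In this section the target is $\mu_S$, and $R(\ut,\delta)=\sigma^{-2}\,\E(\delta-\mu_S)^2$. The two orderings can now be treated separately.

\begin{lemma}\label{L3}
For every $\ut\in\Theta$, $\E\big[D(\mu_S-\delta_P)\mid\Xb,W\big]$ is nonnegative on $\{W\geq1/n\}$ and nonpositive on $\{W<1/n\}$.
\end{lemma}

\begin{proof}
Fix $\Xb=m$, $W=w$ and an ordering compatible with these values, and put $a=m-\mu_S$. The values $t>0$ allowed by \eqref{support} form an interval $(l,u)\subseteq(0,a)$. The contribution of this ordering is a positive multiple of
\[
\int_l^u\Big(\frac{N+1}{N}t-a\Big)t^{N-1}\,dt=\frac{l^N(a-l)-u^N(a-u)}{N}.
\]
If $w\geq1/n$, the second condition in \eqref{support} can only bound $t$ from below. Then $u=a$ and the integral is nonnegative. If $w<1/n$, that condition bounds $t$ from above. Then $l=0$ and the integral is nonpositive.
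\end{proof}

This gives Theorem 5.3 of \citet{mm}.

\begin{theorem}\label{worst}
For an estimator $\delta_\Psi$ of $\mu_S$, let $\delta_\Psi^I=Z_1-S\Psi^I(W)$, where $\Psi^I(w)$ is the point nearest to $\Psi(w)$ in the interval
\[
\Big[0,\frac{1+nw}{4n^2}\Big]\quad\text{if } w\geq\frac1n,\qquad\qquad
\Big[\frac{1+nw}{4n^2},\infty\Big)\quad\text{if } w<\frac1n.
\]
Then the conclusions of Theorem \ref{main} hold, with $\{\Psi^I(W)\neq\Psi(W)\}$ in place of $A\cup B$.
\end{theorem}

\begin{proof}
Write $\delta_\Psi^I-\delta_\Psi=h(W)D$. Where $h(W)\neq0$, there are three possibilities:
\begin{itemize}
\item[(i)] $W\geq1/n$, $h(W)<0$ and $\delta_\Psi^I=Z_1$;
\item[(ii)] $W\geq1/n$, $h(W)>0$ and $\delta_\Psi^I=\delta_P$;
\item[(iii)] $W<1/n$, $h(W)<0$ and $\delta_\Psi^I=\delta_P$.
\end{itemize}
In each of them $h(W)\,\E[D(\mu_S-\delta_\Psi^I)\mid W]\geq0$. This follows from $\mu_S<Z_1$ in (i), and from Lemma \ref{L3} in (ii) and (iii). Now use \eqref{square} with $\mu_S$ in place of $\mu_M$ and conclude as before.
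\end{proof}

\section{Results for $k$ populations}

Suppose that independent samples of size $n\geq2$ are drawn from $k\geq2$ populations of the form \eqref{model}. Let $N=kn$ and let $Z_1<\cdots<Z_k$ be the ordered sample minima. As before, $S=\sum_{i,j}(X_{ij}-X_i)$, $\Xb$ is the grand mean, $D=\Xb-Z_1$ and $\delta_P=\Xb-\frac{N+1}{N}D$. The targets $\mu_M$ and $\mu_S$ belong to the populations that yield $Z_k$ and $Z_1$. Put
\[
W_i=\frac{Z_i-Z_1}{S},\qquad W=(W_2,\ldots,W_k),\qquad G=\{Z_2\geq\Xb\},\qquad H=\{Z_k<\Xb\}.
\]

\begin{theorem}\label{kpop}
Let $\delta_\Psi=Z_1-S\Psi(W)$, with $\Psi$ measurable, and let $\delta_\Psi^I$ be the point nearest to $\delta_\Psi$ in the following interval:
\begin{itemize}
\item[(a)] for estimating $\mu_M$: $[\delta_P,Z_k]$ on $G$, and $(-\infty,Z_k]$ otherwise;
\item[(b)] for estimating $\mu_S$: $[\delta_P,Z_1]$ on $G$, $(-\infty,\delta_P]$ on $H$, and $(-\infty,Z_1]$ otherwise.
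\end{itemize}
In both problems the conclusions of Theorem \ref{main} hold, with $\{\delta_\Psi^I\neq\delta_\Psi\}$ in place of $A\cup B$.
\end{theorem}

\begin{proof}
We have $D=S(1+n\sum_iW_i)/N$, so $Z_i=\Xb+c_i(W)D$ for certain functions $c_i$. The event $G$ says that $c_2(W),\ldots,c_k(W)$ are all nonnegative, and $H$ says that they are all negative. Both events are thus determined by $W$. The density of $S$ now contains the power $s^{N-k-1}$, and the substitutions $z_i=z_1+sw_i$ contribute $s^{k-1}$. As in Lemma \ref{L1}, each of the $k!$ orderings therefore carries the same density $q(m,w)t^{N-2}$, on the set where each $z_i$ exceeds the location parameter of its own population.

(b) On $G$ the constraints on $z_2,\ldots,z_k$ can only bound $t$ from below, and on $H$ only from above. The proofs of Lemma \ref{L3} and Theorem \ref{worst} apply with $G$ and $H$ in place of $\{W\geq1/n\}$ and $\{W<1/n\}$. The truncation at $Z_1$ uses only $\mu_S<Z_1$.

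(a) Since $\mu_M<Z_k$, it suffices to prove the inequality of Lemma \ref{L2} on $G$. Condition on $\Xb=m$, on $W$, and on which population yields each of $Z_2,\ldots,Z_{k-1}$. Relabel the other two populations as $\Pi_1$ and $\Pi_2$, with $\mu_1\leq\mu_2$. If $m\leq\mu_2$, then $\mu_M=\mu_2>\delta_P$ as before. Otherwise put $a=m-\mu_1$ and $b=m-\mu_2$. The constraint on $z_k$ holds automatically. Those on $z_2,\ldots,z_{k-1}$ amount to $t>l$, with the same $l\geq0$ for the two remaining orderings. If $l\geq b$, only $X_1<X_2$ is possible, and $\mu_M-\delta_P=\frac{N+1}{N}D-b>0$. If $l<b$, the two integrals in the proof of Lemma \ref{L2} start at $l$, and their sum is
\[
\frac{(a-b)(a^N-b^N)+l^N(a+b-2l)}{N}\geq0.\qedhere
\]
\end{proof}

\section{Closing remarks}

The proof explains the two expressions that appear in Theorem \ref{main}. The threshold $W=1/n$ is the point at which the larger sample minimum crosses the grand mean. The truncation point $\delta_P=Z_1-(\Xb-Z_1)/N$ is the familiar best affine equivariant estimator of location for a single exponential sample of size $N$, applied to the pooled data.

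The technical lemmas of \citet{mm} also evaluate limits that bear on the sharpness of the truncation intervals. These limits are not part of the inadmissibility theorems and have not been rederived here. We do not claim that the intervals in Theorem \ref{kpop} are the smallest possible, or that the truncated estimators are admissible.

\end{document}
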